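# Sizing the population of a discrete self-adaptive evolution strategy: Convergence and divergence on multi-dimensional problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Hart proved that a self-adaptive $(1,\lambda)$-ES with discrete mutations converges on symmetric unimodal functions of one variable when $\lambda$ is large. We extend this theorem to $\mathbf R^n$, for finite symmetric mutation patterns and for contraction and expansion factors whose product is less than one. The objective must be bounded below, have a uniformly continuous gradient, and be $L$-smooth and $\mu$-strongly quasiconvex along the mutation directions. It may be nonseparable and nonconvex. For a fixed mutation distribution, a population of size $O(1+\log(L/\mu))$ drives the gradient to zero almost surely. The expected time to reach a $\delta$-stationary point is $O(\delta^{-2})$, and convergence is geometric under a Polyak–Łojasiewicz inequality. Stationarity, without a rate, extends to a class of multimodal functions that includes Rastrigin's. The logarithmic population size is sharp. With coordinate mutations in $\mathbf R^3$, for almost all factors in Hart's range and every large $\lambda$, the ES diverges almost surely on a strictly convex quadratic with condition number $e^{O(\lambda)}$.

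**Keywords** Convergence · Evolution strategies · Self-adaptation · Population size · Discrete mutation

## 1 Introduction

A self-adaptive evolution strategy (ES) has no rule for adjusting its step length. Each offspring receives a randomly perturbed step length, and the perturbation survives if the offspring does. Under comma selection the parent is also discarded in every iteration. Thus nothing forces the objective value to decrease, and nothing forces the step length to shrink after a failure. Most convergence theories for direct search rely on both of these properties.

Hart [7] showed that such an ES becomes tractable when its mutations are drawn from a finite set. His Theorem 3 gives almost sure convergence on symmetric unimodal functions of one variable, for all sufficiently large populations. His discussion asks whether this extends to a broad range of multi-dimensional problems, whether rates of convergence can be obtained, and how the structure of the problem affects the population size that is needed.

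In this paper we address these three questions. We consider finite symmetric mutation patterns in $\mathbf R^n$, and we keep Hart's requirement that the product of the contraction and expansion factors is less than one. We first treat smooth objectives that are bounded below and strongly quasiconvex along the mutation directions. Let $\kappa$ be the ratio of the smoothness and quasiconvexity constants in these directions. For a fixed mutation distribution, a population of order $1+\log\kappa$ ensures convergence of the gradient to zero and an $O(\delta^{-2})$ complexity bound. It also gives a geometric rate under a Polyak–Łojasiewicz inequality (Theorem 1). Stationarity persists when quasiconvexity holds only at large scales, provided that the gradient grows at infinity and some local minimizer is nondegenerate (Theorem 2).

We then show that the logarithm is needed. For coordinate mutations in $\mathbf R^3$, and under an arithmetic condition that holds for almost all factors in Hart's range, a population that is a small multiple of $\log\kappa$ can diverge on a strictly convex quadratic (Theorem 3).

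Both analyses exploit one consequence of making discrete choices: the previous parent is always one of the possible offspring. A large population can therefore undo any single uphill step, and lasting damage requires several sampling failures in quick succession. Section 2 shows that such failures are rare enough when $\lambda$ is large compared with $\log\kappa$. Section 3 shows that they can accumulate otherwise. Apart from the algorithm, the two sections have separate notation.

## 2 Convergence of the self-adaptive (1, λ)-ES

The closest earlier results are those of Hart [7], of Hart, DeLaurentis and Ferguson [9] on one-dimensional unimodal problems, and of Hart and DeLaurentis [8], who design a related ES for separable unimodal problems. For continuous mutations, Semenov and Terkel [15] study self-adaptation with a stochastic Lyapunov function, and Auger [2] proves log-linear convergence or divergence on the sphere function.

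Broader classes of functions have been treated for ESs with explicit step length rules. For comma selection, Touré, Auger and Hansen [16] consider scaling-invariant functions. Gissler [5] proves linear convergence, with high probability, from starts near a nondegenerate local minimizer. The elitist $(1+1)$-ES converges linearly on smooth strongly convex functions [1, 12], and He [10] gives complexity bounds for it on general smooth nonconvex functions. Stationarity can also be enforced with a sufficient decrease test [3, 4, 6]. The algorithm below has no acceptance test and no step length rule. We know of no earlier global convergence theorem for a self-adaptive comma strategy on a general class of nonseparable, nonconvex functions.

### 2.1 A discrete ES in $\mathbf R^n$

Let $\mathcal D$ be a finite set of nonzero vectors in $\mathbf R^n$, called the *pattern*. A *move* is a pair $(r,s)\in\{\gamma,1,\eta\}\times\mathcal D$. It takes the state $(x,\sigma)$ to $(x+r\sigma s,\ r\sigma)$. It is a *contraction* if $r=\gamma$ and an *expansion* if $r=\eta$. Figure 1 defines Algorithm A, which is Hart's algorithm when $n=1$ and $\mathcal D=\{\pm1\}$.

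> Given $x_0\in\mathbf R^n$ and $\sigma_0>0$
>
> For $t=0,1,\ldots$
>
> 1. Draw moves $(r^1,s^1),\ldots,(r^\lambda,s^\lambda)$ independently from a fixed distribution.
> 2. Let $j$ be the least index that minimizes $f(x_t+r^j\sigma_t s^j)$.
> 3. Set $\sigma_{t+1}=r^j\sigma_t$ and $x_{t+1}=x_t+\sigma_{t+1}s^j$.

**Fig. 1** Algorithm A, a discrete self-adaptive $(1,\lambda)$-ES

**Assumption 1.** *The parameters of Algorithm A satisfy:*

1. $0<\gamma<1<\eta<1/\gamma$.
2. $\mathcal D=-\mathcal D$, *and $\mathcal D$ spans $\mathbf R^n$.*
3. *Every move has probability at least $\rho>0$.*

We call an iteration, and the move it selects, *exact* if this move minimizes $f$ among all $3|\mathcal D|$ moves. Any other iteration is a *miss*. Let $\mathcal F_t$ be the history before iteration $t$, and set

$$\varepsilon=(1-\rho)^\lambda,\qquad q=\rho^\lambda .$$

Given $\mathcal F_t$, a miss has probability at most $\varepsilon$, because drawing one best move prevents it. Any prescribed move is selected with probability at least $q$, because all $\lambda$ draws may equal it. Only finitely many states can be reached by time $t$, so the random variables at time $t$ are integrable. See Williams [17] for the martingale theorems that we use.

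### 2.2 Search dynamics

**Assumption 2.** *We have $f=\psi\circ g$, where $\psi$ is strictly increasing, $\nabla g$ is uniformly continuous and $\inf g=0$. There are constants $0<\mu\le L$ such that for all $x\in\mathbf R^n$, $s\in\mathcal D$ and $a,b>0$,*

$$|g(x+as)-g(x)-a\nabla g(x)^Ts|\le La^2/2, \tag{1}$$

$$g(x)\le\max\{g(x-as),\,g(x+bs)\}-\mu ab/2. \tag{2}$$

Condition (2) is Polyak's strong quasiconvexity [13], imposed only along the pattern. Both conditions hold if the second derivative of $g$ along every $s\in\mathcal D$ lies in $[\mu,L]$. Selection cannot distinguish $f$ from $g$, so we work with $g$. Let

$$\kappa=L/\mu,\qquad G(x)=\max_{s\in\mathcal D}\nabla g(x)^Ts .$$

By Assumption 1, $G(x)$ is a norm of $\nabla g(x)$.

*Example 1* Every symmetric unimodal function considered in [7] has the form $\psi(x^2)$ with $\psi$ strictly increasing, even if it is discontinuous. Here $\kappa=1$ and $G^2=4g$.

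*Example 2* For the coordinate pattern $\{\pm e_1,\ldots,\pm e_n\}$, only the diagonal of the Hessian enters $\kappa$. The function $(x_1-x_2)^2+1+\cos(x_1+x_2)$ satisfies Assumption 2 with $\kappa=3$. It is nonseparable and has infinitely many isolated minimizers and saddle points.

The following theorem is our main convergence result. Its proof is completed in Sect. 2.4.

**Theorem 1.** *There are constants $C,c>0$, depending only on $\gamma$ and $\eta$, with the following property. Suppose that Assumptions 1 and 2 hold and that*

$$\lambda\ge\rho^{-1}\log(C\kappa). \tag{3}$$

*Then, from every initial state:*

1. *Almost surely, $\sum_t\sigma_t^2<\infty$, $g(x_t)$ converges, and $\nabla g(x_t)\to0$.*
2. *For every $\delta>0$, the first time $T_\delta$ at which $G(x_t)\le\delta$ satisfies*
$$E\,T_\delta\le C\left(\frac{\kappa L\,(g(x_0)+\mu\sigma_0^2)}{\delta^2}+\log^+\frac{\delta}{L\sigma_0}\right).$$
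3. *Suppose also that $G(x)^2\ge2\alpha g(x)$ for some $\alpha>0$ and all $x$. Then almost surely $x_t$ converges to a global minimizer $x_\infty$, and*
$$g(x_t)+\sigma_t^2+|x_t-x_\infty|^2=O\big(e^{-c\alpha t/(\kappa L)}\big),$$
*where the implied constant is random.*

By Example 1, part 3 recovers the convergence in [7, Theorem 3] for all sufficiently large $\lambda$ and adds a geometric rate. It does not need the conditions of [7] that $\gamma>1/2$, that $x_0$ is irrational, and that $\sigma_0,\gamma,\eta$ are rational. For the coordinate pattern with $\rho$ of order $1/n$, condition (3) asks for a population of order $n\log(C\kappa)$. If in addition the Hessian of $g$ has its eigenvalues in $[\mu,L]$, then part 3 applies with $\alpha=\mu/n$.

### 2.3 Analysis of $V_t$

Hart's proof adds a multiple of the step length to the distance from the optimum. We also add a step length term to an error term, but we measure the error at the better of the last two parents, and we let the weight depend on the last step.

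Put $x_{-1}=x_0$, $g_t=g(x_t)$, $G_t=G(x_t)$ and $m_t=\min\{g_t,g_{t-1}\}$. We call time $t$ *uphill* if $g_t>g_{t-1}$. Define

$$V_t=m_t+W_t\sigma_t^2,\qquad W_t=\begin{cases}W\eta/\gamma&\text{if $t$ is uphill,}\\ W&\text{otherwise,}\end{cases}\qquad W=\frac{\mu\gamma(1-\gamma)}{2\eta^2}.$$

Note that $W\le W_t\le\mu/(2\eta)$. Let $K=4\eta^2/(\eta-1)$, so that $K\ge16$. We call iteration $t$ *steep* if $G_t\ge KL\sigma_t$. Set $\Gamma_t=\sigma_tG_t$ if iteration $t$ is steep, and $\Gamma_t=\mu\sigma_t^2$ otherwise. In both cases

$$\mu\sigma_t^2\le\Gamma_t,\qquad \sigma_tG_t+L\sigma_t^2\le(K+1)\kappa\Gamma_t. \tag{4}$$

For the rest of Sect. 2, constants $c_i$ and $C_i$ are positive and depend only on $\gamma$ and $\eta$.

**Lemma 1.** *Under Assumptions 1 and 2:*

1. *If iteration $t$ is exact, then $V_{t+1}\le V_t-c_1\Gamma_t$.*
2. *If iteration $t$ is exact and steep, then it is an expansion.*
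3. *In every iteration, $V_{t+1}\le V_t+C_1\kappa\Gamma_t$ and $\max\{g_t,V_{t+1}\}\le C_2\kappa V_t$.*

*Proof.* Write $\sigma=\sigma_t$ and $B=g_t-\sigma G_t-L\sigma^2/2$. By (1), every move with $r\le1$ leads to a value at least $B$. For $t\ge1$ we have $x_t=x_{t-1}+\sigma s$ for some $s\in\mathcal D$, so the move $(1,-s)$ leads back to $x_{t-1}$. Hence

$$m_t\ge B, \tag{5}$$

and this also holds for $t=0$. We consider four cases for an exact iteration.

*Case 1: the iteration is steep.* Then $L\eta^2\sigma^2\le(\eta-1)\sigma G_t/4$. Comparing with the expansion in a direction $s$ for which $\nabla g(x_t)^Ts=-G_t$, we get

$$g_{t+1}\le g_t-\eta\sigma G_t+\tfrac12L\eta^2\sigma^2\le B-\tfrac34(\eta-1)\sigma G_t<B .$$

So the selected move is an expansion, and $t+1$ is not uphill. Since $W\le L$, (5) gives $V_{t+1}\le m_t-(\eta-1)\sigma G_t/2$.

In the other three cases the iteration is not steep, and we show that $V_{t+1}\le V_t-(1-\gamma\eta)W\sigma^2$.

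*Case 2: $t$ is uphill.* A return to $x_{t-1}$ is available, so $g_{t+1}\le g_{t-1}=m_t<g_t$. Thus $m_{t+1}\le m_t$ and $t+1$ is not uphill. It follows that $W_{t+1}\sigma_{t+1}^2\le W\eta^2\sigma^2=\gamma\eta W_t\sigma^2$.

*Case 3: $t$ is not uphill and the move is a contraction.* Then $m_{t+1}\le g_t=m_t$ and $W_{t+1}\sigma_{t+1}^2\le\gamma\eta W\sigma^2$.

*Case 4: $t$ is not uphill and the move is $(r,s)$ with $r\ge1$.* Apply (2) at $y=x_t+\gamma\sigma s$, with $a=\gamma\sigma$ and $b=(r-\gamma)\sigma$. Exactness gives

$$g_{t+1}\le g(y)\le\max\{g_t,g_{t+1}\}-\mu\gamma(1-\gamma)\sigma^2/2 .$$

The maximum must therefore be $g_t$, and $g_{t+1}\le m_t-W\eta^2\sigma^2$. Hence $t+1$ is not uphill and $V_{t+1}\le m_t=V_t-W\sigma^2$.

This proves parts 1 and 2. In an arbitrary iteration, (5) gives $m_{t+1}\le g_t\le m_t+\sigma G_t+L\sigma^2/2$, and $W_{t+1}\sigma_{t+1}^2\le\eta L\sigma^2/2$. By (4), both $g_t$ and $V_{t+1}$ are at most $V_t+C_1\kappa\Gamma_t$, where $C_1=\eta(K+1)$. Finally, an exact move always exists and leads to a nonnegative value of $V_{t+1}$. So part 1 implies that $c_1\Gamma_t\le V_t$, and we can take $C_2=1+C_1/c_1$. □

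**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, and that (3) holds with $C$ sufficiently large. Then*

$$E(V_{t+1}\mid\mathcal F_t)\le V_t-c_1\Gamma_t/2. \tag{6}$$

*If iteration $t$ is steep, then also*

$$E\big(\log(\sigma_{t+1}/\sigma_t)\mid\mathcal F_t\big)\ge\tfrac12\log\eta. \tag{7}$$

*Proof.* Condition (3) gives $\varepsilon\kappa\le1/C$. By Lemma 1, the expected change in $V_t$ is at most $(-(1-\varepsilon)c_1+\varepsilon C_1\kappa)\Gamma_t$. In a steep iteration, the expected change in $\log\sigma_t$ is at least $(1-\varepsilon)\log\eta+\varepsilon\log\gamma$. Both claims follow for large $C$. □

### 2.4 Super-martingale analysis

Inequality (6) gives little progress when $\sigma_t$ is small. We therefore penalize small step lengths, as is done in drift analyses of the $(1+1)$-ES [1, 10].

*Proof* **[Theorem 1].** *Part 2.* Let $\bar\sigma=\delta/(KL)$, and define

$$Y_t=\log^+(\bar\sigma/\sigma_t),\qquad\theta=\frac{c_1\mu\bar\sigma^2}{4\eta^2\log(1/\gamma)} .$$

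Let $t<T_\delta$. If $\sigma_t\le\bar\sigma/\eta$, then the iteration is steep. By (6) and (7), $V_t+\theta Y_t$ decreases in expectation by at least $\frac12\theta\log\eta$.

If $\sigma_t>\bar\sigma/\eta$, then by (4) and (6), $V_t$ decreases in expectation by at least $2\theta\log(1/\gamma)$. Meanwhile $Y_t$ increases by at most $\log(1/\gamma)$. Since $\eta<1/\gamma$, the same bound holds. The process $V_t+\theta Y_t$ is nonnegative, so

$$E\,T_\delta\le\frac{2(V_0/\theta+Y_0)}{\log\eta}.$$

This gives the stated bound.

*Part 1.* By (6), $V_t$ converges and $\sum_t\Gamma_t<\infty$ almost surely. By (4), both $\sum_t\sigma_t^2$ and $\sum_t\sigma_tG_t$ are finite. By (5), $g_t-V_t\to0$, so $g_t$ converges. The proof of part 2 can be started at any time, so $\liminf_tG_t=0$ almost surely.

We finish with a standard crossing argument. Suppose that $G_t\ge2\delta$ infinitely often. Then there are arbitrarily late times $t<t'$ such that $G_t\ge2\delta$, $G_{t'}\le\delta$, and $G_j>\delta$ for $t\le j<t'$. Uniform continuity of $\nabla g$ bounds $|x_{t'}-x_t|$ away from zero. On the other hand,

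$$|x_{t'}-x_t|\le\frac{\eta\max_{s\in\mathcal D}|s|}{\delta}\sum_{j\ge t}\sigma_jG_j\to0 .$$

This contradiction shows that $G_t\to0$.

*Part 3.* Condition (1) and $g\ge0$ imply that $G^2\le2Lg$, so $\alpha\le L$. Let $h=\alpha/(KL)^2$, and note that $\mu h\le1/2$. Let $\beta=c_2\mu h$, where $c_2\le1$ is so small that $c_2(\log(1/\gamma)+\frac12\log\eta)\le c_1/2$. We claim that $\Phi_t=V_t\sigma_t^{-\beta}$ satisfies

$$E(\Phi_{t+1}\mid\mathcal F_t)\le\eta^{-\beta/2}\Phi_t. \tag{8}$$

If $\sigma_t^2>hV_t$, then (4) and (6) bound the left side by $\gamma^{-\beta}e^{-c_1\mu h/2}\Phi_t$. So (8) follows from the choice of $c_2$.

If $\sigma_t^2\le hV_t$, then $g_t\ge V_t-\mu\sigma_t^2\ge V_t/2$. Hence $G_t^2\ge\alpha V_t\ge(KL\sigma_t)^2$, and the iteration is steep. The step length then expands unless there is a miss, and $V_{t+1}\le C_2\kappa V_t$ after a miss. Together with (6), this gives

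$$E(\Phi_{t+1}\mid\mathcal F_t)\le\big(\eta^{-\beta}+(\gamma^{-\beta}-\eta^{-\beta})\,\varepsilon C_2\kappa\big)\Phi_t\le\eta^{-\beta}\Big(1+\beta\,\frac\eta\gamma\,C_2\varepsilon\kappa\Big)\Phi_t .$$

The second inequality uses $\beta\le1$. Since $\varepsilon\kappa\le1/C$, (8) follows for large $C$.

By (8), Markov's inequality and the Borel–Cantelli lemma, almost surely $\Phi_t\le\eta^{-\beta t/4}$ for all large $t$. Since $W\sigma_t^2\le V_t$, we have $\Phi_t\ge W^{\beta/2}V_t^{1-\beta/2}$. Therefore $V_t=O(\eta^{-\beta t/4})$. The same bound holds for $\sigma_t^2$, and for $g_t$ by Lemma 1. Summing the steps shows that $x_t$ converges, that $|x_t-x_\infty|^2$ obeys this bound too, and that $g(x_\infty)=0$. Finally, $\beta=c_2K^{-2}\alpha/(\kappa L)$. □

### 2.5 Multimodal problems

We now allow $g$ to have many local minima along a single mutation direction.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, except that (2) is required only for $a,b\ge\ell$, for some $\ell>0$. Suppose also that $g$ is twice continuously differentiable, that $G(x)\to\infty$ as $|x|\to\infty$, and that $g$ has a local minimizer $x^*$ whose Hessian $H$ is positive definite, with $s^THs\ge2\mu$ for all $s\in\mathcal D$.*

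*If $\lambda\ge\rho^{-1}\log(2C\kappa)$, then from every initial state $\sigma_t\to0$ and $\nabla g(x_t)\to0$ almost surely. If the stationary points of $g$ are isolated, then $x_t$ converges almost surely to one of them.*

The condition $s^THs\ge2\mu$ can be met by decreasing $\mu$. Adding a bounded function to a strongly convex one preserves (2) for large $a,b$, with a smaller $\mu$. Thus the theorem applies to the Rastrigin function $\sum_i(x_i^2+10-10\cos2\pi x_i)$, after any invertible linear change of variables.

*Proof.* Let $\mathcal E$ be the event that $(x_t,\sigma_t)\to(x^*,0)$. The first three steps bound the probability of $\mathcal E$ from below on three kinds of initial states.

*Step 1: states near $(x^*,0)$.* Let $P(x)=\frac12(x-x^*)^TH(x-x^*)$, and let $\chi$ be a smooth function of compact support that equals $1$ on the unit ball. Define

$$\tilde g=P+\chi\big((x-x^*)/R\big)\,\big(g-g(x^*)-P\big).$$

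As $R\to0$, the Hessian of $\tilde g$ tends uniformly to $H$. For small $R$, the function $\tilde g$ is therefore strongly convex and satisfies Assumption 2 with the constants $\mu$ and $2L$. It equals $g-g(x^*)$ within distance $R$ of $x^*$.

Run Algorithm A on $\tilde g$. By (6) and the maximal inequality, $\sup_tV_t\le2V_0$ with probability at least $1/2$. Suppose that $|x_0-x^*|$ and $\sigma_0$ are small enough. Then on this event, Lemma 1 shows that all possible offspring stay within distance $R$ of $x^*$, so the runs on $g$ and $\tilde g$ coincide. By Theorem 1, $\mathcal E$ has probability at least $1/2$.

*Step 2: the set $E_1(M,\delta)=\{|x|\le M,\ \delta\le\sigma\le M\}$.* From this set, a bounded number of prescribed moves leads to a state covered by Step 1. First contract until $\sigma$ is small, and then walk towards $x^*$ with $r=1$ along a basis contained in $\mathcal D$. Each move has probability at least $q$. So the probability of $\mathcal E$ is bounded away from zero on $E_1(M,\delta)$.

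*Step 3: the set $E_2(M,\delta)=\{|x|\le M,\ \sigma\le M,\ G(x)\ge\delta\}$.* Choose $d'\le1$ so that $G$ varies by at most $\delta/2$ over distances up to $d'$. Let $d\le\min\{\delta/(2KL),1/\eta\}$. By Step 2 we may assume that $\sigma_0<d$.

Let $\tau$ be the first time at which $\sigma_t\ge d$ or $|x_t-x_0|\ge d'$. All iterations before $\tau$ are steep. Case 1 of Lemma 1 does not use (2), so (7) holds in these iterations. Hence $\tau<\infty$ almost surely, and Jensen's inequality gives $E(\sigma_{t+1}\mid\mathcal F_t)\ge\sqrt\eta\,\sigma_t$ for $t<\tau$. Summing over $t$, we get

$$(\sqrt\eta-1)\,E\sum_{t<\tau}\sigma_t\le\eta d .$$

For small $d$, the path up to time $\tau$ is thus shorter than $d'$ with probability at least $1/2$. In that case the state at time $\tau$ lies in $E_1(M+1,d)$. So the probability of $\mathcal E$ is bounded away from zero on $E_2(M,\delta)$ as well.

*Step 4: conclusion.* If one of the sets $E_i(M,\delta)$ is visited infinitely often, then $\mathcal E$ occurs almost surely, by Lévy's zero–one law. But $(x^*,0)$ is not in the closure of these sets. Hence each of them is almost surely visited only finitely often.

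The proof of Lemma 1 uses (2) only in Case 4. So the lemma and Proposition 1 remain valid outside the bounded set

$$\mathcal K=\{G(x)<KL\sigma,\ \ \sigma\le\ell/\min\{\gamma,1-\gamma\}\}.$$

For each $t_0$, apply the proofs of parts 2 and 1 of Theorem 1 to the process started at time $t_0$ and stopped on entering $\mathcal K$. This shows that $\sigma_t\to0$ and $G_t\to0$ almost surely on the event that $\mathcal K$ is visited finitely often.

Suppose instead that $\mathcal K$ is visited infinitely often. Fix $\delta>0$, and let $\mathcal N=\{\sigma<\delta,\ G(x)<\delta\}$. Choose $M$ so that the box $\{|x|\le M,\ \sigma\le M\}$ contains $\mathcal K$ and every state reachable in one move from $\mathcal N$. The part of this box outside $\mathcal N$ lies in $E_1(M,\delta)\cup E_2(M,\delta)$, so it is eventually avoided. A late visit to $\mathcal K$ therefore lies in $\mathcal N$, and the process never leaves $\mathcal N$ afterwards. Letting $\delta$ tend to zero along a sequence gives $\sigma_t\to0$ and $G_t\to0$.

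Finally, the sequence $\{x_t\}$ is bounded and its steps tend to zero. Its limit points thus form a connected set of stationary points, which proves the last claim. □

## 3 Divergence on ill-conditioned quadratics

Logarithmic population thresholds are known for comma selection on bit strings, where $\lambda$ is compared with the logarithm of the string length [14]. For probabilistic direct search, Huang and Zhang [11] study how convergence fails when the random poll sets are inadequate. In this section the dimension is fixed, the threshold comes from conditioning, and failure takes the form of exponential growth of the step length.

**Assumption 3.** *Algorithm A satisfies Assumption 1, and in addition:*

1. *$n=3$ and $\mathcal D=\{\pm e_1,\pm e_2,\pm e_3\}$.*
2. *$\gamma>1/2$.*
3. *The number $z^*=\gamma/(1+\gamma)$ does not belong to the ring $\mathcal R=\mathbf Z[\gamma,\gamma^{-1},\eta,\eta^{-1}]$.*

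Part 2 gives Hart's range $1/2<\gamma<1<\eta<1/\gamma$, so $\eta<2$. Part 3 holds whenever $\gamma$ and $\eta$ are algebraically independent, and hence for almost all pairs. It also holds for the values $\gamma=3/4$ and $\eta=5/4$ in the examples of [7], because $3/7\notin\mathbf Z[1/30]$.

**Theorem 3.** *Under Assumption 3 there are constants $\lambda'$ and $C'$, depending only on $\gamma$, $\eta$ and $\rho$, with the following property. For every $\lambda\ge\lambda'$ there is a positive definite quadratic form $f$ on $\mathbf R^3$, with condition number at most $e^{C'\lambda}$, such that from every initial state*

$$\liminf_{t\to\infty}\frac1t\log\sigma_t>0\quad\text{almost surely.}$$

*In particular, $\{x_t\}$ is almost surely unbounded.*

**Corollary 1.** *Under Assumption 3, let $\lambda_0(\kappa)$ be the least integer such that, for all $\lambda\ge\lambda_0(\kappa)$, Algorithm A converges almost surely from every initial state on every positive definite quadratic form with condition number at most $\kappa$. Then $\lambda_0(\kappa)=\Theta(\log\kappa)$ as $\kappa\to\infty$.*

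*Proof.* The upper bound is part 3 of Theorem 1. For the lower bound, apply Theorem 3 with $\lambda=\lfloor(\log\kappa)/C'\rfloor$. □

The quadratic in Theorem 3 has one stiff coordinate. A few consecutive misses can leave a displacement in this coordinate. The displacement tilts a long valley in the other two coordinates, and the tilt raises the step length until the displacement is too small to be corrected. The next burst of misses then leaves a larger displacement. The main difficulty is to show that other bursts rarely erase this gain.

### 3.1 A quadratic with one stiff coordinate

Let $A\ge30$ and $a>0$ be parameters, and define

$$y=x_1+x_2,\quad w=x_1-x_2,\quad v=ay,\quad u=x_3+v,\quad p=Au+v,$$

$$f(x)=\frac Aa\,u^2+w^2+ay^2 .$$

Here $x_1,x_2,x_3$ are the coordinates of $x$. For $a\le1$, the map $x\mapsto(u,w,y)$ and its inverse are uniformly bounded. So $f$ has condition number $O(A/a^2)$.

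We call moves along $\pm e_3$ *stiff* and the other moves *soft*. Let $d=r\sigma$ be the length of a move. A stiff move changes $u$ by $\pm d$ and $p$ by $\pm Ad$, and it fixes $v$ and $w$. A soft move changes $u$ and $v$ by $\pm ad$ and $p$ by $\pm(A+1)ad$, all with the same sign. It changes $w$ by $\pm d$, with a sign that can be chosen independently. The largest decrease of $f$ by a move of length $d$, which we call its *gain*, is

$$\frac Aa\,d\,(2|u|-d)\ \ \text{(stiff)},\qquad d\,\big(2(|p|+|w|)-\omega d\big)\ \ \text{(soft)}, \tag{9}$$

where $\omega=1+(A+1)a$. Thus an exact stiff move opposes $u$ and has an available length closest to $|u|$. An exact soft move opposes both $p$ and $w$ and has an available length closest to $(|p|+|w|)/\omega$.

Let $z=|u|/\sigma$, and let primes denote values after a move. Fix $\xi>0$ and an integer $k_0\ge1$, depending only on $\gamma$ and $\eta$, such that

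$$\frac{\gamma/2+\xi}{\eta}\le\frac\gamma2-2\xi,\qquad\frac12+\frac\xi\gamma\le\gamma,\qquad2\eta^{-k_0}\le\frac\gamma2-2\xi .$$

We say that $z$ is *low* if $z\le\gamma/2-\xi$. Every soft expansion gives $z'\le z/\eta+a$. So for $a\le\xi/k_0$ we have:

$$\text{one soft expansion makes $z$ low if }z\le\gamma/2+\xi,\ \text{ and $k_0$ of them do so if }z\le2. \tag{10}$$

Following [7], fix $B$ with $\gamma/(1-\gamma)<B<1/(\eta-1)$, and let $Z=|w|+B\sigma$. Note that $B>1$.

**Lemma 2.** *If $a$ is small enough in terms of $\gamma$, $\eta$ and $A$, then:*

1. *An exact soft move gives $|p'|\le\max\{|p|,(A+1)a\sigma'\}$ and $|w'|\le\max\{|w|,\sigma'\}$. It is an expansion if $|p|+|w|\ge\eta\sigma$, and it is not a contraction if $|p|>\sigma$.*
2. *If $z$ is low, then every exact move is soft. If $z\ge\gamma/2+\xi$ and $a(|p|+|w|)\le\xi\sigma/4$, then every exact move is stiff.*
3. *An exact stiff move gives $z'\le\max\{z-1,1/2\}$ if $z>\gamma$. If $z\le\gamma$, then it gives $z'\le\gamma$ and $|z'-z^*|=|z-z^*|/\gamma$.*
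4. *If $z\ge\eta$, or if $|u|+|v|+|w|>\sigma/a^2$, then every exact move is an expansion.*
5. *An exact soft move gives $Z'\le Z-c_3\sigma+2|p|$, where $c_3>0$ depends only on $\gamma$, $\eta$ and $B$.*

*Proof.* Part 1 follows from the description of exact soft moves, once $\omega<\min\{2\eta/(1+\eta),\,2/(1+\gamma)\}$.

For part 2 we use (9). If $z$ is low, then every stiff gain is at most $-2\gamma\xi A\sigma^2/a$, while the soft gain with $r=1$ is at least $-2\sigma^2$. If $z\ge\gamma/2+\xi$, then the stiff gain with $r=\gamma$ exceeds $\xi\sigma^2/a$, while every soft gain is at most $4\sigma(|p|+|w|)$.

For part 3, we have $z'=|z-r|/r$, where $r$ is closest to $z$. If $z\ge\eta$, then $z'\le z-1$. If $\gamma<z<\eta$, then $z'\le\max\{(1-\gamma)/(2\gamma),\,(\eta-1)/2\}<1/2$. If $z\le\gamma$, then $z'=1-z/\gamma$, and this map fixes $z^*$. By part 2, $z$ is not low, so $z'\le1/2+\xi/\gamma\le\gamma$.

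For part 4, suppose first that $z\ge\eta$. An exact stiff move is then an expansion. An exact soft move that is not an expansion would have $|p|+|w|<2\sigma$, and hence gain at most $4\sigma^2$. This is impossible, because the stiff gain with $r=1$ is at least $A\sigma^2/a$. Now suppose that $z<\eta$ and $|u|+|v|+|w|>\sigma/a^2$. Then $|p|+|w|\ge\sigma/a^2-(A+1)|u|\ge\sigma/(2a^2)$. The soft gain with $r=1$ is at least $(a^{-2}-2)\sigma^2$, and every stiff gain is at most $4A\sigma^2/a$. So the exact move is soft, and part 1 applies.

Part 5 is the calculation of [7, Proposition 1] with an extra term. We have $|w'|-|w|=\max\{-d,\ d-2|w|\}$, and there are three cases.

- If $r=\gamma$, then $Z'-Z\le(\gamma-B(1-\gamma))\sigma$.
- If $r=1$, then $|w|\ge(1+\gamma)\sigma/2-|p|$, so $Z'-Z\le-\gamma\sigma+2|p|$.
- If $r=\eta$, then $|w|\ge(1+\eta)\sigma/2-|p|$, so $Z'-Z\le(B(\eta-1)-1)\sigma+2|p|$.

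All three coefficients of $\sigma$ are negative. □

### 3.2 Analysis of cycles

Given $Q\ge1$, we call a state *settled* if

$$\gamma|p|\le\sigma,\qquad|v|\le|p|,\qquad Z\le Q|p| .$$

A settled state has $0<|p|\le2\sigma$ and $z\le4/A$. A *cycle* starts from a settled state, say at time $0$, and ends at the first time $\tau\ge1$ at which $\gamma|p_\tau|\le\sigma_\tau$. Let $S_t$ be the sum of the signed stiff steps taken between times $0$ and $t$.

We show that a cycle with few misses either nearly preserves $|p|$ or at least doubles it. The next lemma excludes the intermediate outcomes.

**Lemma 3.** *For every $m$ there is $c(m)>0$ such that every nonzero sum of at most $m$ terms $\pm\gamma^i\eta^j$, with integers $0\le i\le m$ and $j\ge0$, has absolute value at least $c(m)$.*

*Proof.* Suppose that a sequence of nonzero sums of this form tends to zero. After passing to a subsequence, we may assume that the number of terms, the signs and the exponents $i$ are constant. We may also assume that each difference of two exponents $j$ is constant or tends to $\pm\infty$.

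Group the terms whose exponents $j$ have constant differences. The sums become $\sum_h\alpha_h\eta^{j_h}$, where the $\alpha_h$ are constant, $j_h\ge0$, and the differences of the $j_h$ diverge. Some $\alpha_h$ is nonzero. Among the nonzero terms, the one with the largest $j_h$ dominates. So the sum is eventually at least $|\alpha_h|/2$ in absolute value, which is a contradiction. □

**Proposition 2.** *For every integer $J\ge1$ there are $A\ge30$, an integer $N$, and $a_0,C_3>0$, depending only on $\gamma$, $\eta$ and $J$, with the following property. Let $aQ\le a_0$ and $\delta=C_3aQ$. Consider a cycle in which at most $J$ of the first $\min\{\tau,N\}$ iterations are misses. Then*

$$\tau\le N,\qquad|v_\tau-v_0|\le\delta|p_0|,\qquad|p_\tau|\ge(1-\delta)|p_0| .$$

*If $S_\tau\ne0$, then $|p_\tau|\ge2|p_0|$. If the first iteration is exact, then it is soft and $\tau=1$.*

*Proof.* By homogeneity we may take $\sigma_0=1$. We will choose an integer $m$, then $A$, then $N$, and finally $a_0$. Only times $t\le\min\{\tau,N\}$ are considered.

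Whatever $A$ and $N$ are, set $C_3=(A+1)N\eta^N$. The soft moves change each of $u$, $v$ and $p$ by at most $C_3a$ in total. This is at most $\delta|p_0|$, because $1\le Z_0\le Q|p_0|$. We take $a_0$ so small that Lemma 2 and (10) apply and $C_3a\le1/A$. Then

$$|u_t-S_t|\le5/A,\qquad|p_t-p_0-AS_t|\le\min\{1,\delta|p_0|\}. \tag{11}$$

We also have $\sigma_t\ge\gamma^N$ and $|p_t|+|w_t|\le2Q+2+(A+2)N\eta^N$. So for small $a_0$, the condition $a(|p_t|+|w_t|)\le\xi\sigma_t/4$ of Lemma 2(2) holds throughout.

*The first iteration.* For large $A$, $z_0$ is low, so an exact first move is soft. By Lemma 2(1), it can be a contraction only if $|p_0|\le\sigma_0$, and in every case it gives $\gamma|p_1|\le\sigma_1$. Thus $\tau=1$, and all the claims hold. From now on we assume that the first iteration is a miss.

*Special iterations.* For $0<t<\tau$ we have $|p_t|>\sigma_t/\gamma>\eta\sigma_t$, so every exact soft move in the cycle is an expansion. We call the misses and the exact stiff moves *special*. An exact soft move requires $z<\gamma/2+\xi$, so by (10) it makes $z$ low. All further moves are then exact soft moves until the next miss. Hence the special iterations consist of the misses, each followed by at most one unbroken run of exact stiff moves.

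Suppose that at most $k$ special iterations precede time $t$. Then $\sigma_t\ge\gamma^k$, and $S_t/\sigma_t$ is a sum of $k$ elements of the compact set

$$\{0\}\cup\{\pm\gamma^{-i}\eta^{-j}:0\le i\le k,\ j\ge0\}.$$

The absolute values of such sums form a compact subset of $\mathcal R\cap[0,k\gamma^{-k}]$. By Assumption 3, this subset has a positive distance $d_k$ from $z^*$. By (11), $z_t$ differs from $|S_t|/\sigma_t$ by at most $5\gamma^{-k}/A$. So if $A$ is large in terms of $k$, then

$$z_t\le k\gamma^{-k}+1,\qquad|z_t-z^*|\ge d_k/2. \tag{12}$$

Consider a run of exact stiff moves that is preceded by at most $k$ special iterations. By (12) and Lemma 2(3), it ends or reaches $z\le\gamma$ within $k_1=\lceil k\gamma^{-k}\rceil+1$ moves. In the second case, (12) with $k+k_1$ in place of $k$ gives $|z-z^*|\ge d_{k+k_1}/2$ at that time. Every further move of the run multiplies this distance by $1/\gamma$, while the distance stays below $1$.

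Thus the length of the run is at most an integer $R(k)$ that depends only on $k$, $\gamma$ and $\eta$, provided that $A$ is large in terms of $k$. Let $m$ be the result of applying the map $k\mapsto k+1+R(k+1)$ to zero $J$ times. There are at most $m$ special iterations, and $m$ does not depend on $A$ or $N$. We fix $A$ large enough for these $J$ applications, and also so that $A\ge7/c(m)$.

*The length of the cycle.* By (11), we always have $|p_t|/\sigma_t\le(3+Am)\gamma^{-m}$. An exact soft move in the cycle starts with $|p|/\sigma>1$, and it divides this ratio by at least $\eta$. So a run of such moves has length at most

$$N_1=\big\lceil\log_\eta\big((3+Am)\gamma^{-m}\big)\big\rceil .$$

There are at most $m$ such runs. Taking $N=m(N_1+1)+1$ therefore forces $\tau<N$.

*The outcome.* The bound on $v_\tau$ was shown above. If $S_\tau=0$, then (11) gives $|p_\tau|\ge(1-\delta)|p_0|$. Otherwise Lemma 3 gives $|S_\tau|\ge c(m)$, and then (11) gives $|p_\tau|\ge Ac(m)-3\ge4\ge2|p_0|$. □

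### 3.3 Growth of the step length

We now fix the parameters. Choose $J\ge k_0+1$ so that $(1-\rho)^J\le\rho^{6k_0+3}$, and take $A$, $N$, $a_0$ and $C_3$ from Proposition 2. None of these depends on $\lambda$. Set

$$\theta=\tfrac12q^{2k_0+1},\qquad T=\lceil\theta^{-3}\rceil,\qquad Q=40T,\qquad a=T^{-3}.$$

Then $f$ has condition number $O(T^6)=e^{O(\lambda)}$. As $\lambda\to\infty$,

$$aQ\to0,\qquad T\delta\to0,\qquad\varepsilon\log(1/a)\to0,\qquad T(N\varepsilon)^{J+1}\le16N^{J+1}\varepsilon\to0. \tag{13}$$

In what follows $\lambda$ is sufficiently large, and $C_4$, $C_5$ and all implied constants are independent of $\lambda$. We call a state *primed* if

$$\gamma|p|\le\sigma,\qquad|v|\le\tfrac23|p|,\qquad Z\le C_4|p|,$$

where $C_4$ is given by the next lemma. For large $\lambda$, a primed state is settled.

**Lemma 4.** *There is a constant $C_4$ with the following property. From every state with $|u|+|v|+|w|\le\sigma/a^2$ there is a plan of $O(\log(1/a))$ iterations, all of them expansions, that ends in a primed state. Algorithm A follows this plan with probability at least $\theta$.*

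*Proof.* The plan has five stages.

1. Make exact moves while $z>2$. These are expansions by Lemma 2(4), and each gives $z'\le z/\eta+a$. So this stage takes $O(\log(1/a))$ iterations.
2. Make $k_0$ prescribed soft expansions. By (10), $z$ is now low. Since all moves so far were expansions, we still have $|p|+|w|=O(\sigma/a^2)$.
3. Make exact moves while $|p|+|w|>2\sigma$. By Lemma 2 and (10), these are soft expansions that keep $z$ low. By Lemma 2(1), this stage takes $O(\log(1/a))$ iterations.
4. Make one prescribed stiff expansion, which gives $z\le2$. Then make $k_0$ prescribed soft expansions, which make $z$ low again.
5. Make exact moves while $\gamma|p|>\sigma$. As in stage 3, these are soft expansions.

Let $\hat\sigma$ be the step length at the end of stage 3. At that time $|p|+|w|\le2\hat\sigma$ and $|v|\le|p|+A|u|\le(2+A/2)\hat\sigma$. After the stiff move, $|p|$ is within $2\hat\sigma$ of $A\eta\hat\sigma$. So stages 4 and 5 take $O(1)$ iterations, and their soft moves change $p$ and $v$ by $O(a\hat\sigma)$. At the end we therefore have

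$$|p|\ge(A-3)\hat\sigma,\qquad|v|\le(A/2+3)\hat\sigma,\qquad Z=O(\hat\sigma).$$

Since $A\ge30$, this state is primed for a suitable $C_4$.

The plan contains $2k_0+1$ prescribed moves and $O(\log(1/a))$ exact ones. By (13), it is followed with probability at least $q^{2k_0+1}(1-\varepsilon)^{O(\log(1/a))}\ge\theta$. □

**Lemma 5.** *From every primed state there is a stopping time, at most $NT$, at which the change in $\log\sigma$ is always at least $-C_5$. With probability at least $1/2$, this change is at least $\frac12\theta T\log2-C_5$.*

*Proof.* Perform $T$ consecutive cycles. Stop early if a cycle has its $(J+1)$-th miss, in which case it is not counted as completed, or if a cycle ends with $Z>Q|p|$. By Proposition 2, each cycle is completed or stopped within $N$ iterations. After each completed cycle,

$$|v|/|p|\le(2/3+T\delta)(1-\delta)^{-T}\le1 .$$

So every cycle does start from a settled state.

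Let $D$ count the completed cycles in which $|p|$ at least doubles, and let the subscript $0$ refer to the primed state. At the end of the last completed cycle, or at time $0$ if there is none,

$$\sigma\ge\gamma|p|\ge\gamma(1-\delta)^T2^D|p_0|\ge\gamma(1-\delta)^T2^D\sigma_0/C_4 .$$

An incomplete cycle reduces $\sigma$ by at most the factor $\gamma^N$. Thus the total change in $\log\sigma$ is at least $D\log2-C_5$. It remains to show that $D\ge\theta T/2$ with probability at least $1/2$. We bound three ways in which this can fail.

*Too many misses.* The probability of $J+1$ misses among $N$ given iterations is at most $(N\varepsilon)^{J+1}$. By (13), the probability of stopping for this reason is at most $1/10$.

*Growth of $Z/|p|$.* Let $X_j$ be the value of $Z/|p|$ at the end of cycle $j$, with $X_j=0$ if that cycle is not completed. Let $X_0$ be the initial value. A cycle whose first iteration is exact changes $Z$ by at most $-c_3\sigma+2|p|$, by Proposition 2 and Lemma 2(5). The other cycles have probability at most $\varepsilon$, and they change $Z$ by $O(\sigma)$. So for large $\lambda$, the conditional expectation of $X_{j+1}$ is at most $(X_j+2)/(1-\delta)$. Hence $(1-\delta)^jX_j+2(T-j)$ is a nonnegative super-martingale for $0\le j\le T$. By the maximal inequality, some $X_j$ exceeds $Q$ with probability at most

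$$\frac{C_4+2T}{(1-\delta)^TQ}\le\frac1{10}.$$

*Too few doublings.* Consider a cycle that consists of one prescribed stiff expansion, then $k_0$ prescribed soft expansions, and then exact moves, continued only for as long as the cycle lasts. It has at most $k_0+1\le J$ misses. By (10) and Lemma 2(2), it contains exactly one stiff move. Thus $S_\tau\ne0$, and $|p|$ at least doubles. Every cycle has this form with conditional probability at least $q^{k_0+1}(1-\varepsilon)^N\ge\theta$.

After an early stop, replace the remaining cycles by independent trials with success probability $\theta$. The total number of successes then stochastically dominates a binomial variable with parameters $T$ and $\theta$. Since $\theta T\to\infty$, the probability that there is no early stop and $D<\theta T/2$ is at most $1/10$. □

*Proof* **[Theorem 3].** We divide time into rounds of two kinds.

If $|u|+|v|+|w|>\sigma/a^2$, then the round is a single iteration. By Lemma 2(4), the expected change in $\log\sigma$ is at least $(1-\varepsilon)\log\eta+\varepsilon\log\gamma\ge\frac12\log\eta$.

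Otherwise, the round ends at the first iteration that departs from the plan of Lemma 4. If there is no such iteration, then the round continues from the primed state up to the stopping time of Lemma 5. All planned moves are expansions, so the expected change in $\log\sigma$ is at least

$$\log\gamma-C_5+\tfrac14\theta^2T\log2 .$$

Since $\theta^2T\ge1/\theta\to\infty$, this also exceeds $\frac12\log\eta$ for large $\lambda$.

For fixed $\lambda$, the rounds have bounded length, so the changes in $\log\sigma$ during a round are bounded. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely $\log\sigma$ exceeds $\frac14j\log\eta$ after $j$ rounds, for all large $j$. Hence $\liminf_tt^{-1}\log\sigma_t>0$. Finally, $|x_{t+1}-x_t|=\sigma_{t+1}$, so $\{x_t\}$ is unbounded. □

## 4 Discussion

Theorems 1 and 2 give a self-adaptive comma strategy the kind of stationarity guarantee that [7] obtains only for elitist evolutionary pattern search. The exact return to the previous parent takes the place of elitism. The condition $\gamma\eta<1$ ensures that an uphill contraction, followed by an exact step, reduces the step length overall. Both ingredients are specific to discrete mutations, and our proofs do not apply to Gaussian ones.

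Theorem 3 shows that this substitute for elitism has a price. In one dimension, all symmetric unimodal functions are ranked alike, so one population size serves for all of them. In three dimensions, under Assumption 3, no population threshold serves for all strictly convex quadratics. The threshold grows like the logarithm of the condition number.

Several questions remain open.

- Our constants are not optimized, so we do not settle Hart's question about $\lambda=2$. Nor do our hypotheses cover all asymmetric unimodal functions of one variable.
- Corollary 1 is sharp in $\kappa$ for $n=3$. We have not shown that the factor $\rho^{-1}$ in (3), which is of order $n$ for uniformly sampled coordinates, is necessary.
- We do not know whether the arithmetic condition in Assumption 3 can be removed.
- Theorem 2 gives no rate, and it does not assert that the limit is a minimizer.
- Crossover and the case $\gamma\eta\ge1$ are not treated.
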